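# Depth Creates No Bad Local Minima on a Line, and Only on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dense linear network, depth creates no bad local minima, but it also adds no expressive power. What happens when the layers are sparse, so that depth is needed? In this paper, we show that the answer depends on the geometry of the wiring. We study a class of deep linear networks that contains dense, planar, causal and one-dimensional locally connected networks. For every smooth loss and almost every target, we prove that their local minima are exactly the factorizations of local minima of a shallow problem whose rank constraints are the minimum cuts of the network. As a consequence, all local minima are global in many architectures in which each neuron has only two or three inputs. In contrast, three neurons on a ring have bad local minima for an open set of targets at every large depth, although they can represent every matrix. Among all connected graphs, paths are the only ones on which every fully expressive local network is free of bad local minima for almost every target.

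## 1 Introduction

A main reason to use a deep model is that it builds a complicated map out of simple ones. A layer that only mixes neighboring coordinates is cheap and can do little by itself, whereas many such layers can carry information across the whole input. The price is a non-convex training problem.

Linear networks separate the non-convexity caused by composition from that caused by activation functions. For dense layers and the square loss, all local minima are global (Baldi and Hornik, 1989; Kawaguchi, 2016). Lu and Kawaguchi (2017) explained this by a reduction: the local minima of the deep problem come from those of a shallow problem with one rank constraint. Later work treated other losses and described the geometry of the product map (Laurent and von Brecht, 2018; Nouiehed and Razaviyayn, 2018; Zhang, 2019; Trager et al., 2020).

In all of these results, two layers already represent everything that the deep network represents. When depth does add expressive power, much less is known, and much of it is negative. Factorization with prescribed supports is NP-hard already for two factors (Le et al., 2023). Sparse networks can have spurious minima and valleys (Lin et al., 2022), and linear convolutional networks can have non-global local minima (Kohn et al., 2022). The arguments for dense layers do not carry over, because they rely on perturbing a layer in arbitrary directions.

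In this paper, we extend the reduction of Lu and Kawaguchi to every network in which crossing edges can be uncrossed. We assume nothing about the depth, the widths, or the rank of the weights. The single rank constraint is replaced by the minimum cuts of the network, and the conclusion holds for almost every target. We then show that one-dimensional geometry is what makes this work. Replacing zero padding by circular padding creates bad local minima that survive perturbations of the data, and on a ring such minima can persist at arbitrarily large depth.

## 2 Main Result

Consider a network with levels $0,\dots,H$, where level $h$ has an ordered set of $d_h$ neurons. Write $n=d_0$ and $m=d_H$. Layer $h$ has a *pattern* $P_h\subseteq[d_h]\times[d_{h-1}]$, in which $(i,j)$ stands for an edge from neuron $j$ to neuron $i$. Let $\Theta$ be the space of tuples $W=(W_1,\dots,W_H)$ of real matrices with $W_h$ supported on $P_h$, and let $\Psi(W)=W_H\cdots W_1$. We study

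$$
\operatorname*{minimize}_{W\in\Theta}\ \ L(W)=F(\Psi(W)),\qquad F(R)=\ell(R)-\langle B,R\rangle, \tag{1}
$$

where $\ell:\mathbb R^{m\times n}\to\mathbb R$ is any $C^2$ function and $B$ is the *target*. A local minimum is *bad* if it is not global.

Up to a constant, the square loss $\frac12\|RX-Y\|_F^2$ has this form with $B=YX^T$. If $X$ has full row rank, then $Y\mapsto YX^T$ is onto, so a statement for Lebesgue almost every $B$ holds for almost every $Y$.

For sets $I$ of outputs and $J$ of inputs, let $\kappa(I,J)$ be the largest number of neuron-disjoint paths from $J$ to $I$. By Menger's theorem, this is the size of a minimum cut. The shallow counterpart of (1) is

$$
\operatorname*{minimize}_{R}\ \ F(R)\qquad\text{s.t.}\qquad \operatorname{rank}R[I,J]\le\kappa(I,J)\ \text{ for all } I,J. \tag{2}
$$

We denote its feasible set by $\mathcal V$. By the Cauchy–Binet formula, a nonzero $s\times s$ minor of $\Psi(W)$ yields $s$ disjoint paths, so $\Psi(\Theta)\subseteq\mathcal V$. Each bound $\kappa(I,J)$ is attained by putting weight one on a largest family of disjoint paths and zero elsewhere. For dense layers, the constraints reduce to $\operatorname{rank}R\le\min_h d_h$.

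Two edges $(i,j)$ and $(i',j')$ of a layer *cross* if $(i-i')(j-j')<0$. We call a pattern **uncrossable** if, whenever it contains two crossing edges $(i,j)$ and $(i',j')$, it also contains $(i,j')$ and $(i',j)$. A network is uncrossable if all its patterns are. This condition is known in graph theory as a strong ordering (Spinrad et al., 1987). The following patterns satisfy it.

- Dense patterns and patterns with no crossings.
- Block-diagonal sums of uncrossable patterns, such as grouped layers and parallel branches.
- One-dimensional local layers. Here the neurons of each level have nondecreasing positions $\sigma(\cdot)\in\mathbb R$, and $(i,j)$ is an edge when $\sigma(i)-\sigma(j)$ lies in a fixed interval. Indeed, the displacements of the two uncrossed edges lie between those of the two crossing edges. This allows channels, strides and causal masks. Weights are not shared.

Our first result says that such networks have no local minima beyond those of the shallow problem.

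**Theorem 2.1** *(Uncrossable depth creates no new local minima).* *Fix an uncrossable network and a $C^2$ function $\ell$. For almost every $B$, a point $W\in\Theta$ is a local minimum of (1) if and only if $\Psi(W)$ is a local minimum of (2).*

The exceptional targets cannot be removed, even if $X$ and $Y$ have full rank. Take $\Psi=\operatorname{diag}(s,a)\,U\operatorname{diag}(t,b)$ with a dense $2\times2$ matrix $U$, and let $X=I$ and $Y=\operatorname{diag}(\frac12,1)$. Near the point with $s=t=0$ and all other weights equal to one,

$$
\|\Psi-Y\|_F^2\ \ge\ \tfrac14-stU_{11}+s^2b^2U_{12}^2+t^2a^2U_{21}^2\ \ge\ \tfrac14,
$$

with equality at that point. The global minimum is zero.

To use Theorem 2.1, we need to identify $\mathcal V$, which is a routing problem.

**Theorem 2.2** *(Sparse networks with a simple shallow model).*

*(a) Locally connected networks. Let level $h$ have $c_h$ neurons at each of the sites $1,\dots,q$, where $c_h\ge\max(c_0,c_H)$ for $0<h<H$. Let layer $h$ join all neurons whose sites differ by at most an integer $k_h\ge1$. Then $\mathcal V$ is the linear space of matrices that vanish between sites more than $K=\sum_hk_h$ apart.*

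*(b) Sweeping networks. Let all levels have $n\ge2$ neurons, and let every pattern be uncrossable and contain the diagonal. Suppose that the layers can be split into $n-1$ consecutive groups, such that every edge $j\to j\pm1$ occurs in at least one layer of each group. Then $\mathcal V=\mathbb R^{n\times n}$.*

*(c) Bottleneck networks. Join two sweeping networks of widths $n$ and $m$ through a level of $r\le\min(m,n)$ neurons, using only the edges $k\to k$, $k\le r$, on each side. Then $\mathcal V=\{R:\operatorname{rank}R\le r\}$.*

The next theorem applies to all three families.

**Theorem 2.3** *(No bad local minima for uncrossable networks).* *Consider an uncrossable network.*

*(a) Suppose that $\mathcal V$ is a linear space and $\ell$ is convex. Then, for almost every $B$, all local minima of (1) are global. Moreover, for every $B$, a critical point at which the rank constraints of (2) hold with equality is a global minimum.*

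*(b) Suppose that $\mathcal V=\{R:\operatorname{rank}R\le r\}$, the loss is the square loss, and $X$ has full row rank. Then, for almost every $Y$, all local minima of (1) are global.*

For example, a product of tridiagonal matrices has no bad local minima at any depth, for almost every target. The conclusion fails, for both locally connected and sweeping networks, when the line is closed into a ring.

**Theorem 2.4** *(Depth creates bad local minima on a ring).* *For each of the following networks, the loss $\frac12\|\Psi(W)-Y\|_F^2$ has a bad local minimum for all $Y$ in a nonempty open set.*

*(a) The neurons of each level are indexed modulo $q$, every layer has the edges $j\to j-1,\,j,\,j+1$, and $2\le H<q/2$.*

*(b) The neurons of each level are indexed modulo $3$, layer $t$ has the diagonal and the edge $t+1\to t$, and $H\ge H_0$ for an absolute constant $H_0$. This network represents every $3\times3$ matrix.*

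In (b), the problem in function space is an unconstrained strictly convex quadratic in nine variables, and the number of weights is arbitrarily large. The bad local minima are therefore created by the deep parameterization alone.

These results lead to a classification of geometries. Let $\Gamma$ be a graph. In a *$\Gamma$-local network*, each neuron is placed at a vertex of $\Gamma$. A vertex may hold any number of neurons at a given level, including none. Each layer declares some ordered pairs of adjacent vertices active, and it joins a neuron at $u$ to a neuron at $v$ exactly when $u=v$ or $(u,v)$ is active.

**Theorem 2.5** *(Only on a line).* *For a finite connected simple graph $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is a path.*
2. *For every $\Gamma$-local network with $\Psi(\Theta)=\mathbb R^{m\times n}$, the loss $\frac12\|\Psi(W)-Y\|_F^2$ has no bad local minimum for almost every $Y$.*

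The closest earlier positive results that we know of are the following. Le et al. (2023) treat two factors whose rank-one supports satisfy disjointness conditions. Lin et al. (2022) exclude spurious valleys in several sparse linear networks, but require a scalar output when all layers of a deep network are sparse. Kohn et al. (2024) show that, for generic data, nonzero critical points of linear convolutional networks with strides larger than one are regular points of the parameterization. Their model has a single shared filter per layer. Theorem 2.1 allows any depth, any number of outputs, and overlapping receptive fields in every layer.

Our proof keeps the plan of Lu and Kawaguchi (2017): lift perturbations at points of maximal rank, and move without changing the loss at all other points. The rank stratification that we need is the positroid stratification (Postnikov, 2006; Knutson et al., 2013). Over $\mathbb C$, Brown et al. (2006) identified these strata with the torus orbits of symplectic leaves of a Poisson structure on matrices, and Gekhtman et al. (2009) showed that planar networks define Poisson maps. Lemmas 3.1 and 3.2 below are real, infinitesimal versions of these ideas, for which we give direct proofs. The collision of real roots in Theorem 2.4(a) is borrowed from the convolutional setting of Kohn et al. (2022).

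## 3 Proof

We prove the five theorems in order.

### 3.1 Proof of Theorem 2.1

A *window* of an $m\times n$ matrix is a submatrix of one of four kinds: a lower-left corner, an upper-right corner, a set of consecutive full rows, or a set of consecutive full columns. The *profile* $\rho(R)$ is the list of ranks of all windows of $R$. The finitely many sets

$$
S_\rho=\{R:\rho(R)=\rho\}
$$

are called *strata*. We also write $\kappa$ for the list of the values $\kappa(I,J)$ on windows, so that $\rho(R)\le\kappa$ for all $R\in\mathcal V$. For a square matrix $M$, let $M^+$ and $M^-$ be its strictly upper and strictly lower triangular parts.

The proof has two steps. First, we show that the network can always move along the stratum that contains its product. Second, we show that a generic target has no local minimum over a stratum other than $S_\kappa$. Uncrossability is used only in the following lemma.

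**Lemma 3.1.** *Let $W\in\Theta$ and $R=\Psi(W)$. Suppose that $Z\in\mathbb R^{n\times m}$ satisfies $\operatorname{tr}(Z\,d\Psi_W(\delta))=0$ for all $\delta\in\Theta$. Then*

$$
RZ\text{ and }ZR\text{ have zero diagonal, and}\quad (RZ)^+R=R\,(ZR)^+. \tag{3}
$$

**Proof:** Let $Z_h=W_{h-1}\cdots W_1ZW_H\cdots W_{h+1}$. The hypothesis says that $(Z_h)_{ji}=0$ for all $(i,j)\in P_h$. Hence $W_hZ_h$ and $Z_hW_h$ have zero diagonal. We claim that

$$
(W_hZ_h)^+W_h=W_h(Z_hW_h)^+. \tag{4}
$$

The $(i,j)$ entry of each side is a sum of terms $(W_h)_{ij'}(Z_h)_{j'i'}(W_h)_{i'j}$. The sum runs over the pairs $(i',j')$ with $i<i'$ on the left, and over those with $j'<j$ on the right.

If a term is nonzero, then $(i,j'),(i',j)\in P_h$ and $(i',j')\notin P_h$. This forces $i\ne i'$ and $j\ne j'$. By uncrossability, it also forces the edges $(i,j')$ and $(i',j)$ not to cross. Thus $i<i'$ if and only if $j'<j$, which proves (4).

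Finally, $Z_1W_1=ZR$, $W_hZ_h=Z_{h+1}W_{h+1}$ and $W_HZ_H=RZ$. Applying (4) for $h=H,\dots,1$ gives (3). ∎

Condition (3) no longer involves the individual layers. The next lemma interprets it. We use the Bruhat decomposition in the following form. The orbits of the invertible upper triangular matrices on a Grassmannian, or on the manifold of complete flags, are embedded submanifolds. Two subspaces, or two flags, lie in the same orbit exactly when they have the same intersection dimensions with the spans of the initial coordinate vectors. The same holds for lower triangular matrices and final coordinate vectors.

**Lemma 3.2.** *Each stratum $S_\rho$ is a smooth embedded submanifold of $\mathbb R^{m\times n}$. If $R\in S_\rho$ and $Z$ satisfies (3), then $\operatorname{tr}(ZD)=0$ for all $D\in T_RS_\rho$.*

**Proof:** Order the coordinates of $(x,y)\in\mathbb R^n\oplus\mathbb R^m$ as

$$
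x_n,\dots,x_1,y_1,\dots,y_m.
$$

For operators on this space, "triangular" refers to this order. Let $N=n+m$. Let $A_a$ be the span of the first $a$ coordinate vectors, and $A'_b$ the span of the last $b$. We identify $R$ with its graph $V=\{(x,Rx)\}$, so that $\mathbb R^{m\times n}$ is an open subset of a Grassmannian.

*The strata are smooth.* For a set $K$ of coordinates,

$$
\dim(V\cap\mathbb R^K)=|J|-\operatorname{rank}R[I,J],
$$

where $J$ consists of the inputs in $K$ and $I$ of the outputs outside $K$. As $K$ ranges over intervals and complements of intervals, the nonempty submatrices $R[I,J]$ are exactly the windows. So knowing the profile is the same as knowing all the numbers

$$
\dim(V\cap A_a\cap A'_b)\quad\text{and}\quad\dim\big(V\cap(A_a+A'_b)\big). \tag{5}
$$

Let $O$ be the orbit of $V$ under the upper triangular group. It contains $S_\rho$. For $V'\in O$, let $\Phi(V')$ be the complete flag obtained by deleting repetitions from

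$$
V'\cap A_0\subseteq\dots\subseteq V'\cap A_N=V'\subseteq V'+A_1\subseteq\dots\subseteq V'+A_N.
$$

The repetitions occur at the same places for all $V'\in O$. The map $\Phi$ is equivariant under the upper triangular group, and hence smooth.

Let $O'$ be the orbit of $\Phi(V)$ under the lower triangular group. We have

$$
\dim\big((V'+A_a)\cap A'_b\big)=\dim(V'+A_a)+b-\dim(V'+A_a+A'_b).
$$

Therefore, for $V'\in O$, the flag $\Phi(V')$ lies in $O'$ exactly when $V'$ and $V$ have the same numbers (5). So $S_\rho$ is an open subset of $\Phi^{-1}(O')$. Every matrix is the sum of an upper and a lower triangular matrix, so $\Phi$ is transversal to $O'$. Hence $S_\rho$ is an embedded submanifold.

This also describes the tangent vectors. Every $D\in T_RS_\rho$ is the velocity of $e^{tU}V$ at $t=0$ for some upper triangular $U$ of the form

$$
U=U'+G,
$$

where $U'$ is lower triangular and $G$ preserves each member of $\Phi(V)$. In block notation, $D=\begin{pmatrix}-R&I\end{pmatrix}U\begin{pmatrix}I\\R\end{pmatrix}$.

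*Orthogonality.* Define

$$
M=\begin{pmatrix}I\\R\end{pmatrix}Z\begin{pmatrix}R&-I\end{pmatrix}=\begin{pmatrix}ZR&-Z\\RZR&-RZ\end{pmatrix}.
$$

Then $\operatorname{tr}(MU)=-\operatorname{tr}(ZD)$. Since $\operatorname{im}M\subseteq V\subseteq\ker M$, the operator $M$ preserves $\Phi(V)$.

By (3), $M$ has zero diagonal, so $M=M_u+M_l$ with $M_u$ strictly upper and $M_l$ strictly lower triangular. The inputs are listed in reverse order, so

$$
M_u(x,y)=\big((ZR)^-x-Zy,\ -(RZ)^+y\big).
$$

By (3) again,

$$
M_u(x,Rx)=\big(-(ZR)^+x,\ -(RZ)^+Rx\big)\in V.
$$

Thus $M_u$ preserves $V$ and every $A_a$, and so it preserves $\Phi(V)$. It follows that $M_l=M-M_u$ also preserves $\Phi(V)$.

In a basis adapted to $\Phi(V)$, the operator $G$ is upper triangular and the nilpotent operator $M_l$ is strictly upper triangular. Hence $\operatorname{tr}(M_lG)=0$. In the original basis, we see that $\operatorname{tr}(M_uU)=\operatorname{tr}(M_lU')=0$. Adding these three traces gives $\operatorname{tr}(MU)=0$. ∎

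The two lemmas give a lifting theorem, which completes the first step.

**Theorem 3.1.** *Let $W\in\Theta$, $R=\Psi(W)$ and $\rho=\rho(R)$. Then $\operatorname{im}d\Psi_W\supseteq T_RS_\rho$. If $\rho=\kappa$, then $\mathcal V$ coincides with $S_\kappa$ near $R$, and $\Psi$ is a submersion at $W$ onto this manifold. In particular, in this case $\Psi$ maps every neighborhood of $W$ onto a neighborhood of $R$ in $\mathcal V$.*

**Proof:** By Lemmas 3.1 and 3.2, every linear functional that vanishes on $\operatorname{im}d\Psi_W$ vanishes on $T_RS_\rho$. This is the first claim.

Suppose that $\rho=\kappa$. Ranks cannot decrease under small perturbations, so all points of $\mathcal V$ near $R$ lie in $S_\kappa$. Thus $\Psi$ maps a neighborhood of $W$ into $S_\kappa$, and it is a submersion at $W$ by the first claim. Its image, which lies in $\mathcal V$, therefore contains a neighborhood of $R$ in $S_\kappa$. ∎

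For the second step, fix a profile $\rho\ne\kappa$ with $\Psi^{-1}(S_\rho)\neq\emptyset$. Let $\mathcal G$ be the set of all minors of size $\rho(I,J)+1$ of all windows $R[I,J]$. These polynomials vanish on $S_\rho$. Call $W\in\Psi^{-1}(S_\rho)$ *escaping* if $d(g\circ\Psi)_W\ne0$ for some $g\in\mathcal G$. Since $dg$ vanishes on the tangent spaces of $S_\rho$, Theorem 3.1 gives

$$
\operatorname{im}d\Psi_W\supsetneq T_{\Psi(W)}S_\rho\qquad\text{at every escaping point } W. \tag{6}
$$

A point at which many weights vanish need not be escaping. However, we can move all but one of the weights that are needed to raise a rank, while staying over the same stratum.

**Lemma 3.3.** *The escaping points are dense in $\Psi^{-1}(S_\rho)$.*

**Proof:** Fix $W\in\Psi^{-1}(S_\rho)$, and consider the polynomials $f_g(\delta)=g(\Psi(W+\delta))$ for $g\in\mathcal G$. They vanish at $\delta=0$. They are not all identically zero, because some window has $\rho(I,J)<\kappa(I,J)$ and the bound $\kappa(I,J)$ is attained.

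Changing one weight by $t$ changes $\Psi$ by $t$ times a matrix of rank at most one. Hence each $f_g$ is affine in each single weight, and its monomials are square-free.

Among all monomials occurring in any $f_g$, choose one of least degree, say $c\,\delta_{e_1}\cdots\delta_{e_k}$ in $f_{g_0}$, with $c\ne0$. Let $W(t)$ be obtained from $W$ by adding $t$ to the weights $e_1,\dots,e_{k-1}$. By the minimality of $k$,

$$
g(\Psi(W(t)))=0\ \text{ for all } g\in\mathcal G,\qquad \partial_{e_k}(g_0\circ\Psi)(W(t))=c\,t^{k-1}.
$$

The first identity shows that no window rank has increased. For small $t$, none has decreased. Hence $W(t)$ lies in $\Psi^{-1}(S_\rho)$ and is escaping for all small $t\ne0$. ∎

The move in Lemma 3.3 may change the product. To keep the product fixed, we use Hardt's triviality theorem (Bochnak et al., 1998, Theorem 9.3.2), which we now state. Let $f:A\to S$ be a continuous semialgebraic map, and let $A'\subseteq A$ be semialgebraic. Then $S$ has a finite partition into semialgebraic sets $\Omega$ with the following property. For each $\Omega$, there are sets $\mathcal F'\subseteq\mathcal F$ and a homeomorphism $f^{-1}(\Omega)\cong\Omega\times\mathcal F$ that turns $f$ into the first projection and carries $A'\cap f^{-1}(\Omega)$ onto $\Omega\times\mathcal F'$.

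**Theorem 3.2.** *For almost every $R$ in each component of $S_\rho$, the escaping points of the fiber $\Psi^{-1}(R)$ are dense in that fiber.*

**Proof:** Apply Hardt's theorem to $\Psi:\Psi^{-1}(S_\rho)\to S_\rho$, with $A'$ the set of escaping points. Let $\Omega^\circ$ be the interior of a piece $\Omega$ relative to $S_\rho$. Its preimage is open in $\Psi^{-1}(S_\rho)$. By Lemma 3.3, $\Omega^\circ\times\mathcal F'$ is dense in $\Omega^\circ\times\mathcal F$. If $\Omega^\circ\ne\emptyset$, it follows that $\mathcal F'$ is dense in $\mathcal F$, which proves the claim for all $R\in\Omega^\circ$.

The remaining sets $\Omega\setminus\Omega^\circ$ are semialgebraic and have empty interior in $S_\rho$. They therefore have lower dimension, and measure zero, in each component. ∎

**Proof of Theorem 2.1:** If $\Psi(W)$ is a local minimum of (2), then $W$ is a local minimum of (1) by continuity. If $W$ is a local minimum of (1) and $\Psi(W)\in S_\kappa$, the converse follows from Theorem 3.1. It remains to show that, for almost every $B$, no local minimum lies over another stratum.

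Fix a component $S$ of a stratum $S_\rho$ with $\rho\ne\kappa$. Its normal bundle

$$
\mathcal N=\{(R,E):R\in S,\ E\perp T_RS\}
$$

is a smooth manifold of dimension $mn$. Let $\mathcal B$ be the set of pairs $(R,E)$ with $R\in S$ such that $E\perp\operatorname{im}d\Psi_W$ for all $W$ in some nonempty relatively open subset of $\Psi^{-1}(R)$. By Theorem 3.1, $\mathcal B\subseteq\mathcal N$. By the Tarski–Seidenberg theorem, $\mathcal B$ is semialgebraic, and hence measurable.

Let $R$ be as in Theorem 3.2, and choose a countable dense subset of $\Psi^{-1}(R)$ consisting of escaping points. If $(R,E)\in\mathcal B$, then $E\perp\operatorname{im}d\Psi_W$ for one of these points $W$. By (6), $E$ lies in one of countably many proper subspaces of the normal space at $R$. By Fubini's theorem, $\mathcal B$ has measure zero in $\mathcal N$.

The map $(R,E)\mapsto\nabla\ell(R)-E$ from $\mathcal N$ to $\mathbb R^{m\times n}$ is $C^1$, and the two manifolds have the same dimension. So the image of $\mathcal B$ is a null set.

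Now let $W$ be a local minimum of (1) with $R=\Psi(W)\in S$. All nearby points of $\Psi^{-1}(R)$ have the same loss as $W$, so they are also local minima, and hence critical points. With $E=\nabla\ell(R)-B$, this says that $(R,E)\in\mathcal B$. Thus $B$ belongs to the null set above. Taking the union over the finitely many components of strata completes the proof. ∎

### 3.2 Proof of Theorem 2.2

In each case, we match inputs to outputs in increasing order and construct disjoint paths.

(a) No path joins sites more than $K$ apart, so $\mathcal V$ is contained in the stated linear space. Conversely, let $R$ belong to that space and have a nonzero $s\times s$ minor. It suffices to join its $s$ inputs to its $s$ outputs by disjoint paths.

Let their sites be $u_1\le\dots\le u_s$ and $v_1\le\dots\le v_s$. A nonzero term of the minor is a matching with all displacements at most $K$. For each $a$, it matches some input with index at least $a$ to an output with index at most $a$. So $u_a\le v_a+K$, and by symmetry $|u_a-v_a|\le K$.

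At level $h$, place path $a$ at the site

$$
\lfloor(1-\tau_h)u_a+\tau_hv_a\rfloor,\qquad \tau_h=(k_1+\dots+k_h)/K.
$$

The path moves by at most $k_h$ in layer $h$. With $c=\max(c_0,c_H)$, we have $u_{a+c}\ge u_a+1$ and $v_{a+c}\ge v_a+1$. Hence at most $c$ paths share a site at any level, and we can assign them distinct hidden neurons.

(b) We join arbitrary inputs $u_1<\dots<u_s$ to arbitrary outputs $v_1<\dots<v_s$. A path waits by using diagonal edges.

- If $v_a>u_a$, path $a$ waits for $s-a$ groups and then moves one step to the right in each group until it arrives.
- If $v_a<u_a$, it waits for $a-1$ groups and then moves to the left in the same way.
- If $v_a=u_a$, it stays in place.

Since $|v_a-u_a|\le n-s$, every path arrives within $n-1$ groups.

If paths $a$ and $a+1$ do not move in the same direction, their ranges are disjoint. If both move right, then throughout group $g$ path $a$ is at a position at most $\min\{v_a,\,u_a+(g-s+a)_+\}$. Path $a+1$ is at a position at least $\min\{v_{a+1},\,u_{a+1}+(g-s+a)_+\}$, which is strictly larger. The case in which both move left is symmetric. Hence $\kappa(I,J)=\min(|I|,|J|)$, and (2) has no constraints.

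(c) By (b), any $s\le r$ inputs can be routed to the first $s$ bottleneck neurons, and from there to any $s$ outputs. Thus $\kappa(I,J)=\min(|I|,|J|,r)$. ∎

### 3.3 Proof of Theorem 2.3

In case (a), problem (2) is convex. In case (b), all its local minima are global by Theorem 2.2 of Lu and Kawaguchi (2017), which states this for rank-constrained least squares whenever $X$ has full row rank. In both cases, for almost every target, Theorem 2.1 shows that the product of a local minimum minimizes $F$ over $\mathcal V\supseteq\Psi(\Theta)$.

For the last claim in (a), Theorem 3.1 gives $\operatorname{im}d\Psi_W=\mathcal V$. Criticality then says that $\nabla F(\Psi(W))\perp\mathcal V$, which implies global optimality by convexity. ∎

### 3.4 Proof of Theorem 2.4

In both networks, we remove the freedom to rescale hidden neurons and then find a point where the product map folds. The next lemma turns such a point into a bad local minimum.

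**Lemma 3.4.** *Let $\Theta_0\subseteq\Theta$ be an affine subspace, let $W^*\in\Theta_0$, and let $R^*=\Psi(W^*)$. Assume the following.*

1. *There is a continuous map $\pi$ from a neighborhood of $W^*$ in $\Theta$ to $\Theta_0$ that fixes the points of $\Theta_0$ and satisfies $\Psi\circ\pi=\Psi$.*
2. *There are a matrix $E$ and a quadratic form $Q$ such that $\langle E,\Psi(W^*+\delta)-R^*\rangle=Q(\delta)+O(\|\delta\|^3)$ for $\delta$ parallel to $\Theta_0$. Moreover, $Q(\delta)>0$ for every such $\delta\ne0$ with $d\Psi_{W^*}(\delta)=0$.*
3. *There is a matrix $D$ with $\langle E,D\rangle<0$ such that $R^*+sD\in\Psi(\Theta)$ for all small $s>0$.*

*Then $\frac12\|\Psi(W)-Y\|_F^2$ has a bad local minimum for all $Y$ in a nonempty open set.*

**Proof:** Take $Y=R^*-\varepsilon E$. On $\Theta_0$, the loss equals a constant plus

$$
\tfrac12\|d\Psi_{W^*}(\delta)\|_F^2+\varepsilon Q(\delta)+O(\|\delta\|^3).
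$$

On the compact set of unit vectors where $Q\le0$, the first term is bounded away from zero. Hence the quadratic part is positive definite for small $\varepsilon>0$, and $W^*$ is a nondegenerate local minimum on $\Theta_0$. By condition 3, some point of $\Theta$ has a strictly smaller loss.

By the implicit function theorem, both facts persist for nearby targets, with a minimizer near $W^*$. By condition 1, this minimizer is a local minimum on all of $\Theta$. ∎

**Proof of (a):** Let $C$ be the cyclic shift, $(Cx)_j=x_{j+1}$. After rotating the labels of level $h$ by $h$ places, each layer has the form $D_0+D_1C+D_2C^2$ with diagonal matrices $D_k$. The products lie in

$$
\mathcal U=\Big\{\sum_{k=0}^{2H}D_kC^k: D_k\text{ diagonal}\Big\},
$$

which has dimension $q(2H+1)$ because $2H<q$. Define $\Theta_0$ by requiring $D_2=I$ in all layers $h<H$. Rescaling the hidden levels one after another gives the map $\pi$.

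We compute $d\Psi$ on $\Theta_0$ at a point $W_h=p_h(C)$, where the $p_h$ are monic quadratics with positive roots. For $\omega^q=1$, let $\Delta_\omega=\operatorname{diag}(\omega^j)$, so that $C\Delta_\omega=\omega\Delta_\omega C$. Over $\mathbb C$, the differential splits into one block for each $\omega$. Consider $\delta W_h=\Delta_\omega f_h(C)$, with $\deg f_h\le1$ for $h<H$ and $\deg f_H\le2$. This perturbation is sent to $\Delta_\omega f(C)$, where

$$
f(\zeta)=\sum_{h=1}^Hf_h(\zeta)\prod_{k<h}p_k(\zeta)\prod_{k>h}p_k(\omega\zeta).
$$

Each block is square, of size $2H+1$.

A block is invertible if $p_h(\zeta)$ and $p_k(\omega\zeta)$ are coprime for all $h<k$. Indeed, suppose that $f=0$, and let $h$ be the first index with $f_h\ne0$. Then $h<H$, and coprimality forces $p_h$ to divide $f_h$, which is impossible. Since all roots are positive, every block with $\omega\ne1$ is invertible.

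Let $W^*$ be given by

$$
p_1=(\zeta-1)(\zeta-2),\qquad p_2=(\zeta-1)(\zeta-3),\qquad p_h=(\zeta-h-1)^2\ \ (h\ge3).
$$

For $\omega=1$, the equation $f=0$ reads $\sum_hf_h/p_h=0$. By partial fractions, its solutions are the multiples of the vector $\delta^0$ with $f_1=\zeta-2$, $f_2=3-\zeta$ and all other $f_h=0$.

Let $E=-\mathbf 1\mathbf 1^T$. Since $W^*_1\mathbf 1=0$ and $\mathbf 1^TW^*_H\cdots W^*_2=0$, the function $\langle E,\Psi\rangle$ and its differential vanish at $W^*$. Along the kernel,

$$
\langle E,\Psi(W^*+t\delta^0)\rangle=-q\,t^2f_1(1)f_2(1)\prod_{h\ge3}p_h(1)=2q\,t^2\prod_{h=3}^Hh^2.
$$

This verifies condition 2.

Finally, replace $p_1,p_2$ by $(\zeta-1)^2$ and $(\zeta-2)(\zeta-3)$. The product is still $R^*$, and now all blocks are invertible. So $\Psi(\Theta)$ contains a neighborhood of $R^*$ in $\mathcal U$, and condition 3 holds with $D=I$. ∎

In part (b), the dimension of the kernel grows with the depth. We use a Fourier computation to show that $Q$ is positive on all of it.

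**Proof of (b):** *Expressivity.* Three consecutive layers can realize any diagonal matrix and any matrix $I+ae_je_{j+1}^T$. The matrices $I+ae_je_{j+2}^T$ are commutators of the latter. By Gaussian elimination, every $3\times3$ matrix is a product of a bounded number of these matrices. Hence $\Psi$ is onto for $H\ge H_0$, where we take $H_0\ge3$. Condition 3 then holds with $D=-E$ for any $E\ne0$.

*Normalization.* In layer $t$, let $a_t$ be the weight of the edge $t+1\to t$, and $b_t$ that of the edge $t\to t$. Suppose that the other two weights of each layer equal one. Then the network computes the recurrence

$$
x_t=a_tx_{t-2}+b_tx_{t-3}\qquad(1\le t\le H), \tag{7}
$$

with inputs $x_{-2},x_{-1},x_0$ and outputs $x_{H-2},x_{H-1},x_H$. Let $\Theta_0$ consist of these networks with $a_t+b_t=1$ for $t\le H-3$. Let $W^*$ have $a_t=7$ and $b_t=-6$ for all $t$.

For a general network near $W^*$, let $\tilde x_t$ be the value of neuron $t\bmod3$ just after layer $t$, and let $\tilde x_t$ be the inputs for $t\le0$. These values obey a recurrence of the form (7). The outputs are $\lambda_t\tilde x_t$ for $H-2\le t\le H$, where $\lambda_t$ is a product of weights close to one.

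Set $\lambda_t=1$ for $t\le0$. For $1\le t\le H-3$, let $1/\lambda_t$ be the value of $\tilde x_t$ on the all-ones input, which is close to one. Then $x_t=\lambda_t\tilde x_t$ obeys (7) with $a_t+b_t=1$ for $t\le H-3$. This defines $\pi$ and verifies condition 1.

*The matrix $E$.* At $W^*$, the characteristic polynomial of (7) is

$$
\mu^3-7\mu+6=(\mu-1)(\mu-2)(\mu+3).
$$

For $\mu\in\{1,2,-3\}$, let $x^\mu$ solve (7) with inputs $x_t=\mu^t$, $t=-2,-1,0$. These three inputs form a basis, and $x_t^\mu=\mu^t$ for all $t$ at $W^*$. Set

$$
(c_1,c_2,c_{-3})=(5,-4,-1),\qquad\text{so that}\qquad\sum_\mu c_\mu=\sum_\mu c_\mu\mu=0.
$$

On $\Theta_0$, define

$$
\begin{aligned}
\Lambda&=\sum_\mu c_\mu\sum_{t=1}^H\mu^{3-t}\big(x^\mu_t-7x^\mu_{t-2}+6x^\mu_{t-3}\big)\\
&=\sum_\mu c_\mu\sum_{t=1}^H\mu^{3-t}\big((a_t-7)x^\mu_{t-2}+(b_t+6)x^\mu_{t-3}\big).
\end{aligned}
$$

In the first expression, the coefficient of $x_t^\mu$ for $1\le t\le H-3$ is $c_\mu\mu^{-t}(\mu^3-7\mu+6)=0$, while the coefficient of $x_H^\mu$ is nonzero. Hence $\Lambda=\langle E,\Psi-R^*\rangle$ for a fixed matrix $E\ne0$.

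Perturb $(a_t,b_t)$ by $(\alpha_t,\beta_t)$, and let $y^\mu$ be the first-order change of $x^\mu$. By the second expression, the linear term of $\Lambda$ is $\sum_t\sum_\mu c_\mu(\alpha_t\mu+\beta_t)=0$. The quadratic term is

$$
Q=\sum_\mu c_\mu\sum_t\mu^{3-t}\big(\alpha_ty^\mu_{t-2}+\beta_ty^\mu_{t-3}\big).
$$

*Positivity on the kernel.* Suppose that the perturbation lies in the kernel of $d\Psi_{W^*}$, so that $y_t^\mu=0$ for $H-2\le t\le H$. On $\Theta_0$ we have $x_t^1=1$ for $t\le H-3$. Thus $y^1=0$, and the linearization of (7) gives $\beta_t=-\alpha_t$ for all $t$.

Put $\eta^\mu_t=\mu^{-t}y^\mu_t$, and extend $\alpha$ and $\eta^\mu$ by zero outside $1\le t\le H$. Since the last three values of $\eta^\mu$ vanish, the linearized recurrence

$$
\mu^3\eta^\mu_t-7\mu\,\eta^\mu_{t-2}+6\eta^\mu_{t-3}=(\mu-1)\alpha_t
$$

holds for all $t\in\mathbb Z$. With $\hat\alpha(w)=\sum_t\alpha_tw^t$, and likewise for $\eta^\mu$, it becomes

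$$
(\mu-w)(\mu-2w)(\mu+3w)\,\hat\eta^\mu(w)=(\mu-1)\hat\alpha(w).
$$

Moreover, $Q=\sum_\mu c_\mu\sum_t\alpha_t(\mu\eta^\mu_{t-2}-\eta^\mu_{t-3})$. By Parseval's identity,

$$
Q=\frac1{2\pi}\int_0^{2\pi}|\hat\alpha(e^{i\varphi})|^2\operatorname{Re}\chi(e^{i\varphi})\,d\varphi,
\qquad
\chi(w)=\sum_\mu\frac{c_\mu(\mu-1)w^2}{(\mu-2w)(\mu+3w)}.
$$

For $w=e^{i\varphi}\ne1$, we have $(2+3w)(3+2w)=w(13+12\cos\varphi)$, and so

$$
\chi(w)=\frac{w^2}{1-w}\left(\frac{-2}{2+3w}+\frac{4}{3(3+2w)}\right)=\frac{-10}{3(13+12\cos\varphi)}\cdot\frac{w}{1-w}.
$$

Since $\operatorname{Re}\frac{w}{1-w}=-\frac12$, we obtain

$$
\operatorname{Re}\chi(w)=\frac{5}{3(13+12\cos\varphi)}\ge\frac1{15}.
$$

Hence $Q\ge\frac1{15}\sum_t\alpha_t^2$ on the kernel, at every depth. This verifies condition 2, and Lemma 3.4 applies. ∎

### 3.5 Proof of Theorem 2.5

Suppose that $\Gamma$ is a path, and order the neurons of each level by their position on it. Consider two crossing edges. If they start at the same vertex or end at the same vertex, the uncrossed edges join the same pairs of vertices, so they are present. Otherwise, they go from $u$ to $u+1$ and from $u+1$ to $u$. The uncrossed edges then stay at $u$ and at $u+1$, and such edges are always present. So the network is uncrossable. If $\Psi$ is onto, then $\mathcal V=\mathbb R^{m\times n}$, and Theorem 2.3(a) gives statement 2.

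Suppose that $\Gamma$ is not a path. Then it is a cycle or has a vertex of degree at least three. Choose any three vertices in the first case, and three neighbors of that vertex in the second. Any two of the chosen vertices are joined by a path that avoids the third.

Place the three neurons of Theorem 2.4(b) at the chosen vertices, at every level. Replace layer $t$ of that network by a sequence of layers that carries one extra neuron along such a path, from the vertex of neuron $t+1$ to the vertex of neuron $t$. Each of these layers has a single active pair. Their product ranges over exactly the matrices supported on the pattern of layer $t$.

We obtain a $\Gamma$-local network, together with a continuous surjection from its weights to those of Theorem 2.4(b) that preserves the product. This network represents all $3\times3$ matrices, and every preimage of a bad local minimum is a bad local minimum. Hence statement 2 fails. ∎

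## 4 Conclusion

The reduction from a deep linear network to a shallow rank-constrained model does not require dense layers. For almost every target, it holds whenever crossing edges can be uncrossed, and it turns a question about local minima into one about minimum cuts. Local minima are then global even in networks that need many layers to connect their inputs to their outputs. On every connected graph other than a path, depth alone can create bad local minima that are stable under perturbation of the data.

Our results concern local minima at finite weights. They do not exclude degenerate saddle points or descent paths that escape to infinity, so they do not by themselves imply convergence of gradient descent. It also remains open which other cut functions $\kappa$ give a shallow problem without bad local minima, and which individual networks outside the uncrossable class satisfy the reduction.

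## References

Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brown, K. A., Goodearl, K. R., and Yakimov, M. (2006). Poisson structures on affine spaces and flag varieties. I. Matrix affine Poisson space. *Advances in Mathematics*, 206. arXiv:math/0501109.

Gekhtman, M., Shapiro, M., and Vainshtein, A. (2009). Poisson geometry of directed networks in a disk. *Selecta Mathematica*, 15.

Kawaguchi, K. (2016). Deep learning without poor local minima. In *Advances in Neural Information Processing Systems*.

Knutson, A., Lam, T., and Speyer, D. (2013). Positroid varieties: juggling and geometry. *Compositio Mathematica*, 149.

Kohn, K., Merkh, T., Montúfar, G., and Trager, M. (2022). Geometry of linear convolutional networks. *SIAM Journal on Applied Algebra and Geometry*, 6.

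Kohn, K., Montúfar, G., Shahverdi, V., and Trager, M. (2024). Function space and critical points of linear convolutional networks. *SIAM Journal on Applied Algebra and Geometry*, 8.

Laurent, T. and von Brecht, J. (2018). Deep linear networks with arbitrary loss: All local minima are global. In *International Conference on Machine Learning*.

Le, Q.-T., Riccietti, E., and Gribonval, R. (2023). Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 44. arXiv:2112.00386.

Lin, D., Sun, R., and Zhang, Z. (2022). On the landscape of one-hidden-layer sparse networks and beyond. *Artificial Intelligence*, 309. arXiv:2009.07439.

Lu, H. and Kawaguchi, K. (2017). Depth creates no bad local minima. arXiv:1702.08580.

Nouiehed, M. and Razaviyayn, M. (2018). Learning deep models: Critical points and local openness. arXiv:1803.02968.

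Postnikov, A. (2006). Total positivity, Grassmannians, and networks. arXiv:math/0609764.

Spinrad, J., Brandstädt, A., and Stewart, L. (1987). Bipartite permutation graphs. *Discrete Applied Mathematics*, 18.

Trager, M., Kohn, K., and Bruna, J. (2020). Pure and spurious critical points: a geometric study of linear networks. In *International Conference on Learning Representations*.

Zhang, L. (2019). Depth creates no more spurious local minima. arXiv:1901.09827.
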